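# The Exact Minimax Gain From Neighboring Levels in Single-Index Quantile Regression With Distinct Indices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Single-index quantile regression is often fitted at several levels $\tau_1<\dots<\tau_q$, each with its own index and link. The usual kernel estimators of the $t$th curve have limiting variance proportional to $\tau_t(1-\tau_t)$. We show that when the model holds at these levels and no two indices are parallel, this factor can be replaced by $(\tau_t-\tau_{t-1})(\tau_{t+1}-\tau_t)/(\tau_{t+1}-\tau_{t-1})$, although no relation between the links is imposed. For the median among nine deciles, this is a fivefold reduction. A lower bound for all estimators matches the result, including the constant, when risk is measured by one-sided error probabilities. We also determine the minimax rate, up to an arbitrarily small power of $n$, for any number of roughly equally spaced central levels and any turning speed $\theta\in[0,1]$ of the index. The rate is $(nq)^{-2/5}+\min\{n^{-2/5},(n\theta)^{-1/2}\}$. The results concern an interior point of a bounded convex design of fixed dimension, with Lipschitz densities and nonflat links having bounded second derivatives.

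**KEYWORDS:** Control variates; Crossing quantile curves; Minimax lower bound; Quantile regression; Single-index model

## 1. Introduction

Quantile regression describes a response $Y$ through its conditional quantiles given a covariate $X\in\mathbb R^p$. For levels $0<\tau_1<\dots<\tau_q<1$, write
$$Q_s(x)=\inf\{y:P(Y\le y\mid X=x)\ge\tau_s\}.$$
The single-index model lies between linear and fully nonparametric specifications. It states that
$$Q_s(x)=g_s(x^\top\gamma_s),\qquad \|\gamma_s\|=1,\quad s=1,\dots,q,\tag{1.1}$$
with unknown links $g_s$ and indices $\gamma_s$. Estimation at one level has been studied by Wu et al. (2010), Kong and Xia (2012), Christou and Akritas (2016), and Ma and He (2016).

Curves fitted separately may cross. Remedies include constraints (Bondell et al. 2010) and rearrangement (Chernozhukov et al. 2010), and Szendrei et al. (2024) interpreted the constraints as shrinkage across levels. Jiang and Yu (2023) proposed a noncrossing estimator for (1.1) that lets the index depend on the level. With $U=X^\top\gamma_t$ and $\nu_0=\int K^2$ for a kernel $K$, their Theorem 2.2 states the asymptotic variance
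$$\frac{\nu_0\{\tau_t(1-\tau_t)-h_1f_{Y|U}(g_t(u)|u)/3\}}{f_U(u)f^2_{Y|U}(g_t(u)|u)}.\tag{1.2}$$
They observed that this is smaller than the variance of earlier estimators. Since the auxiliary bandwidth $h_1$ tends to zero, the reduction disappears in the limit. We ask how far (1.2) can be reduced under model (1.1).

Three lines of work are closest to this question. Composite quantile regression (Zou and Yuan 2008; Jiang et al. 2016; Jiang and Yu 2023, Section 3) combines levels in a location model, where all levels share one regression function. Chen et al. (2017) obtained the efficient score for linear quantile regression at several levels, and our least favorable perturbation is of the kind they use. Finally, errors in one regression can serve as control variates in another (Zellner 1962). Wang (2003) showed for clustered data that kernel estimators can thereby reach a variance governed by the diagonal of the inverse error covariance matrix. We apply this idea to quantile residuals. When $q$ grows, adjacent residuals become almost perfectly correlated and adjacent indices become almost parallel, so we make the correction over a sequence of scales.

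Put $\tau_0=0$, $\tau_{q+1}=1$, $\Delta_t=\tau_t-\tau_{t-1}$, and
$$v_t=\frac{\Delta_t\Delta_{t+1}}{\Delta_t+\Delta_{t+1}}.$$
Under the conditions of Section 2.3, we prove the following results.

i. If the angles between the indices exceed the bandwidth by a power of $n$, the factor $\tau_t(1-\tau_t)$ can be replaced by $v_t$. This covers every fixed set of pairwise nonparallel indices. It also covers growing grids, where the rate improves from $n^{-2/5}$ to $(nq)^{-2/5}$.

ii. In that range, our estimator with a suitable kernel is asymptotically minimax for one-sided error probabilities, with the exact constant. The lower bound holds even if all indices and all other links are known.

iii. For every grid size and turning speed, we find the minimax rate up to a factor $n^\epsilon$. This shows when further levels stop improving the exponent.

Section 2 presents the estimator and its limit distribution. Section 3 gives the lower bounds, Section 4 evaluates the gain, and Section 5 concludes. The proofs are in the Appendix.

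## 2. Single-Index Quantile Regression With Neighboring Levels

### 2.1. The Method

We observe $n$ independent copies of $(X,Y)$. The covariate takes values in a known compact convex set $D\subset\mathbb R^p$, with $p\ge2$ fixed. We translate $D$ so that the point of interest, assumed interior, is the origin. The target is then $Q_t(0)=g_t(0)$. The levels, $q$, $t$ and the law of $(X,Y)$ may depend on $n$.

Let $R_s=\tau_s-I\{Y\le Q_s(X)\}$, with $Q_0=-\infty$ and $Q_{q+1}=\infty$, so that $R_0=R_{q+1}=0$. With $\lambda_t=\Delta_{t+1}/(\Delta_t+\Delta_{t+1})$, define
$$\xi_t=R_t-\lambda_tR_{t-1}-(1-\lambda_t)R_{t+1}.\tag{2.1}$$
This variable equals $-\lambda_t$ if $Q_{t-1}(X)<Y\le Q_t(X)$, equals $1-\lambda_t$ if $Q_t(X)<Y\le Q_{t+1}(X)$, and is zero otherwise. Hence
$$E(\xi_t\mid X)=0,\qquad E(\xi_t^2\mid X)=v_t.\tag{2.2}$$

We smooth $\xi_t$ in place of $R_t$. The neighboring curves in (2.1) must be estimated, and their errors are as large as the error we want to reduce. However, a thin slab on which $x^\top\gamma_t$ is nearly constant meets a much wider range of values of $x^\top\gamma_{t\pm1}$. The neighbors' errors therefore enter only through averages over that range. We make these averages small by undersmoothing, first with distant partner levels and then with closer ones.

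### 2.2. The Algorithm

Let $K$ be symmetric, Lipschitz and compactly supported, with $\int K=1$. It may take negative values. Write $K_a=K(\cdot/a)/a$ and
$$h_n=(nq)^{-1/5},\qquad r_n=h_n^2=(nqh_n)^{-1/2}.$$
The algorithm uses the constants $M$, $L$ and $\epsilon$ of Section 2.3. Set
$$\kappa_0=\frac1{2p+4},\quad \kappa=\min(\kappa_0,\epsilon/2),\quad b=n^{-\kappa}h_n,\quad N=p+1+\lceil1/(4\kappa)\rceil .$$
Form disjoint subsamples $0,\dots,N$ of size $n_0=\lfloor n/\log n\rfloor$, and let subsample $N+1$ contain the rest. Write $\mathbb P_k$ for the average over subsample $k$, and put $D_k=(1-k/\log n)D$. Ratios with zero denominator are set to zero.

**Step 0: Obtain initial estimators.** Let $\mathcal G$ consist of the functions $g(x^\top\gamma)$ on $D$ with $\|\gamma\|=1$, $|g|,|g'|\le M$, and $g'$ $L$-Lipschitz. Let $\mathcal B$ consist of the rectangular boxes in $D$, of any orientation. Choose $\tilde Q_s(x)=\hat g_s^0(x^\top\tilde\gamma_s)$ to minimize
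$$\sup_{B\in\mathcal B}\big|\mathbb P_0\big[I(X\in B)(\tau_s-I\{Y\le Q(X)\})\big]\big|$$
over $Q$ in a finite $1/n$-net of $\mathcal G$ for the supremum norm. This is a minimum distance estimator in the spirit of Manski (1983) and Domínguez and Lobato (2004).

With $\ell=n^{-\kappa_0}$, estimate the density $f_X$ of $X$ and the conditional density $f_s(x)=f(Q_s(x)|x)$ by
$$\tilde f_X(x)=\frac{\mathbb P_0I(\|X-x\|_\infty\le\ell)}{(2\ell)^p},\qquad
\tilde f_s(x)=\frac{\mathbb P_0I(\|X-x\|_\infty\le\ell,\ |Y-\tilde Q_s(x)|\le\ell)}{(2\ell)^{p+1}\tilde f_X(x)}.$$
Put $U_s(x)=x^\top\tilde\gamma_s$ and $\mathcal I_{s,k}=U_s(D_k)$, and define
$$\tilde J_{s,k}(u)=\int_{D_k\cap\{U_s=u\}}\tilde f_s^2\tilde f_X,\qquad
w_{s,k}(x)=\frac{I(x\in D_k)\tilde f_s(x)}{\tilde J_{s,k}(U_s(x))}.$$
Integrals over hyperplane sections are with respect to surface measure.

The remaining steps repeat one closed-form update. At update $k$, let $\hat R_s=\tau_s-I\{Y\le\hat g_s^{k-1}(U_s(X))\}$ and $\hat R_0=\hat R_{q+1}=0$. Given a bandwidth $a$ and residuals $\hat\xi_s$, set, for every $s$ and $u\in\mathcal I_{s,k+1}$,
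$$\hat g_s^k(u)=(K_a*\hat g_s^{k-1})(u)+\mathbb P_k\big[K_a(U_s(X)-u)\,w_{s,k}(X)\,\hat\xi_s\big].\tag{2.3}$$

**Step 1: Update each level separately.** For $k=1,\dots,p+1$, use $a=b$ and $\hat\xi_s=\hat R_s$.

**Step 2: Update with progressively closer partners.** For $k=p+1+j\le N$, $j\ge1$, let $m_j=\max(1,\lfloor qn^{-j\kappa}\rfloor)$. Use $a=b$ and $\hat\xi_s=\hat R_s-\hat R_{s'}$, where $s'\in\{1,\dots,q\}$ satisfies $|s'-s|=m_j$. Such an $s'$ exists for $q\ge2$ and large $n$, because $m_j\le q/2$. If $q=1$, continue as in Step 1.

**Step 3: Update with both neighbors.** For $k=N+1$, use the final bandwidth $a=h$ and $\hat\xi_s=\hat R_s-\lambda_s\hat R_{s-1}-(1-\lambda_s)\hat R_{s+1}$. The estimator is
$$\hat Q_s(x)=\hat g_s^{N+1}(x^\top\tilde\gamma_s),\qquad x\in D_{N+2}.$$

### 2.3. Asymptotic Normality

Fix positive constants $c_0$, $M$ and $L$, and let $\theta=\theta_n\in[0,1]$.

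**Condition 1:** $c_0\le\tau_1$, $\tau_q\le1-c_0$, and $c_0/q\le\Delta_s\le1/(c_0q)$ for $2\le s\le q$.

**Condition 2:** On $D$, the density $f_X$ is $M$-Lipschitz and $1/M\le f_X\le M$.

**Condition 3:** The conditional distribution function $F(y|x)$ and density $f(y|x)$ are $M$-Lipschitz in $(x,y)$. Moreover, $f_s(x)\ge1/M$ for all $s$ and $x\in D$.

**Condition 4:** Model (1.1) holds, with $|g_s|,|g_s'|\le M$ and $g_s'$ $L$-Lipschitz on the range of the index. For each $s$, $|g_s'|\ge1/M$ at some point of that range.

**Condition 5:** $\sin\angle(\gamma_r,\gamma_s)\ge\theta|\tau_r-\tau_s|$ for all $r,s$.

Condition 1 is assumed throughout. We write $\mathcal P(M,L,\theta)$ for the class of laws satisfying Conditions 2–5. Our main range of parameters is
$$\theta/q\ge n^\epsilon h_n\quad\text{for some fixed }\epsilon>0.\tag{2.4}$$

**Remark 2.1.** Quantiles at levels outside the grid need not have single-index form. The last part of Condition 4 identifies the index. We call $\theta$ the turning speed, and (2.4) says that adjacent angles exceed the bandwidth by a power of $n$. For fixed levels with pairwise nonparallel indices, Conditions 1 and 5 hold with fixed $c_0,\theta>0$, and (2.4) holds for large $n$ with $\epsilon=1/10$.

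With $U=X^\top\gamma_t$, define
$$J_t=\int_{D\cap\{x^\top\gamma_t=0\}}f_t^2f_X=f_U(0)E\{f_t^2(X)\mid U=0\},\qquad V_t=\frac{v_t}{J_t}.$$
The conditions imply that $V_t$ is of exact order $1/q$.

**Theorem 2.1.** *Assume (2.4). Let $h/h_n$ be bounded away from zero and infinity, where $h$ may depend on subsample 0. Then, uniformly over $t$ and $\mathcal P(M,L,\theta)$,*
$$\sqrt{\frac{nh}{\nu_0V_t}}\Big\{\hat Q_t(0)-\int K(u)g_t(hu)\,du\Big\}\xrightarrow{L}\mathcal N(0,1).$$
*Moreover, with probability tending to one uniformly, $\hat Q_1<\dots<\hat Q_q$ throughout $D_{N+2}$.*

For a fixed link with continuous second derivative, the bias is the usual local linear bias $\frac12h^2g_t''(0)\int u^2K(u)\,du+o(h^2)$. Since $f_{Y|U}(g_t(0)|0)=E\{f_t(X)\mid U=0\}$, Jensen's inequality shows that the limit of (1.2) is at least $\tau_t(1-\tau_t)/v_t$ times $\nu_0V_t$. The set $D_{N+2}$ eventually contains any given compact subset of the interior of $D$.

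## 3. Minimax Lower Bounds

### 3.1. The Exact Constant

We use a classical extremal problem:
$$\omega^2=\min\Big\{\int_{\mathbb R}\psi^2:\ \psi(0)=1,\ \psi'\text{ is 1-Lipschitz}\Big\}.\tag{3.1}$$
Its unique solution $\psi$ is even and compactly supported (Leonov 1997; Zhao 1997). Numerically, $\omega^2\approx1.53$. For fixed $z>0$, put
$$\chi_n(P)=L^{1/5}\Big(\frac{z^2V_t}{\omega^2n}\Big)^{2/5}.$$
Following Huber (1968), we measure the risk of an estimator $\check Q$ of $Q_t(0)$ by the larger of its two one-sided error probabilities:
$$\mathcal R_n(\check Q,P)=\max\big[P\{\check Q-Q_t(0)\ge\chi_n(P)\},\ P\{Q_t(0)-\check Q\ge\chi_n(P)\}\big].$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 3.1.**

(a) *Assume (2.4). Take $K=\psi/\int\psi$ and $h^5=z^2\tilde V_t/(\omega^2L^2n)$, where $\tilde V_t=v_t/\tilde J_{t,N+1}(0)$. Then*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(M,L,\theta)}\mathcal R_n(\hat Q_t(0),P)\le\Phi(-z).$$

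(b) *Assume $q=o(n^{1/4})$, which is implied by (2.4). Let $P_n\in\mathcal P(M_0,L_0,\theta)$ be any sequence, with fixed $M_0<M$ and $L_0<L$, and fix $\delta>0$. Let $\mathcal U_n$ consist of the laws in $\mathcal P(M,L,\theta)$ that share with $P_n$ the covariate density, all indices, and all links other than $g_t$, and whose conditional density is uniformly within $\delta$ of that of $P_n$. Then*
$$\liminf_{n\to\infty}\ \inf_{\check Q}\ \sup_{P\in\mathcal U_n}\mathcal R_n(\check Q,P)\ge\Phi(-z).$$

Because (b) holds for every $z$, no estimator achieves error probabilities $\Phi(-z)$ with half-length $c\chi_n$, $c<1$. Applying (b) with $q=1$ shows that the factor $\tau_t(1-\tau_t)$ is unavoidable when the model is assumed only at level $\tau_t$. The ratio $\tau_t(1-\tau_t)/v_t$ thus measures exactly what the other levels contribute, as a multiple of the sample size.

The passage from (3.1) to an optimal kernel and a least favorable pair follows Donoho (1994); see also Armstrong and Kolesár (2018).

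### 3.2. The Rate for Every Grid Size and Turning Speed

We now drop (2.4) and allow any $q\ge1$ and $\theta\in[0,1]$. Define
$$\varrho_n=(nq)^{-2/5}+\min\{n^{-2/5},(n\theta)^{-1/2}\}.$$

**Theorem 3.2.** *Let $M$ be sufficiently large, depending on $D$ and $c_0$. There is $c>0$, depending only on $D,c_0,M,L$, such that*
$$\liminf_{n\to\infty}\ \inf_{\check Q}\ \sup_{P\in\mathcal P(M,L,\theta)}P\{|\check Q-Q_t(0)|\ge c\varrho_n\}\ge1/4.$$
*Conversely, for every $\epsilon>0$, some estimator has error $O_p(n^\epsilon\varrho_n)$ uniformly over $\mathcal P(M,L,\theta)$. Under (2.4), the factor $n^\epsilon$ can be removed.*

Thus, up to factors $n^\epsilon$, the effective sample size grows in proportion to $q$ until $q$ reaches $(n\theta^5)^{1/4}$, and then stops growing. If $q\to\infty$ and $\theta/q=o(h_n)$, the rate of Theorem 2.1 is unattainable, so (2.4) is sharp apart from its factor $n^\epsilon$. If $\theta\le n^{-1/5}$, no number of levels improves on $n^{-2/5}$. For $\theta=0$, the two laws used in the proof have a common index.

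## 4. Numerical Illustration

Table 1 evaluates Theorem 3.1 on the two grids used by Jiang and Yu (2023). The entries are computed from the asymptotic formulas. They apply when the indices are distinct, whereas the simulation designs of that article have a common index.

**Table 1.** Gain over the best procedure that assumes the model at one level only.

| Grid | $\tau_t$ | $v_t$ | Sample size factor $\tau_t(1-\tau_t)/v_t$ | Relative interval length |
|---|---|---|---|---|
| 0.1, 0.3, …, 0.9 | 0.1 | 0.067 | 1.35 | 0.89 |
| | 0.3 | 0.100 | 2.10 | 0.74 |
| | 0.5 | 0.100 | 2.50 | 0.69 |
| 0.1, 0.2, …, 0.9 | 0.1 | 0.050 | 1.80 | 0.79 |
| | 0.3 | 0.050 | 4.20 | 0.56 |
| | 0.5 | 0.050 | 5.00 | 0.53 |

## 5. Conclusion

When the indices in (1.1) are sufficiently separated, each quantile curve can be estimated as accurately, to first order, as if all the others were known. The resulting variance factor is $v_t$, and Theorem 3.1 shows that it cannot be reduced in the minimax sense considered here.

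The gain requires correct specification at the levels used. Our estimator is designed to establish attainability: it uses known smoothness bounds, sample splitting and a global initial search. Its initial density estimates do not affect the limit, but converge slowly when $p$ is large. We have not studied its finite-sample performance, nor the exact minimax constant for squared error.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n,q,t,\theta$ or the law. We write $A\lesssim B$ for $|A|\le C(\log n)^CB$. Throughout, $n$ is large. Condition 3 implies $f\le M$. In Sections A.1 and A.2 we assume (2.4), which gives
$$qh_n\le n^{-\epsilon},\quad q\le n^{1/4},\quad h_n\ge n^{-1/4},\quad b\ge n^{-1/2},\quad n^{-1/2}\le(n\theta)^{-1/2}\le n^{-\epsilon/2}r_n.\tag{A.1}$$

### A.1. The Initial Estimators

Replacing $(\gamma_s,g_s(\cdot))$ by $(-\gamma_s,g_s(-\,\cdot))$ if necessary, assume $\tilde\gamma_s^\top\gamma_s\ge0$. This does not change the centering in Theorem 2.1, since $K$ is symmetric.

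**Lemma A.1.** *On an event determined by subsample 0, with probability tending to one uniformly, we have for all $s$*
$$\|\tilde\gamma_s-\gamma_s\|\lesssim n^{-1/2},\qquad \sup_{D_1}\big(|\tilde Q_s-Q_s|+|\tilde f_X-f_X|+|\tilde f_s-f_s|\big)\lesssim n^{-\kappa_0}.$$

*Proof.* The supremum-norm entropy of $\mathcal G$ at radius $\delta$ is at most $C\delta^{-1/2}$. Since $f$ and $f_X$ are bounded, the functions
$$I(x\in B)(\tau-I\{y\le Q(x)\}),\qquad B\in\mathcal B,\ Q\in\mathcal G,\ \tau\in[0,1],$$
have $L_2(P)$ bracketing entropy at most $C/\delta$. The expected supremum of an empirical process is bounded by a constant times its bracketing integral (van der Vaart 1998, Corollary 19.35). Hence $E\sup|\mathbb P_0-P|\le Cn_0^{-1/2}$ over this class. The same bound holds over the Vapnik–Chervonenkis class of axis-parallel boxes in $\mathbb R^{p+1}$. Work on the event that both suprema are at most $n_0^{-1/2}\log n$.

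Fix $s$, omit it from the notation, and put $e=\tilde Q-Q$. Comparing $\tilde Q$ with the net point nearest to $Q$ gives
$$\sup_{B\in\mathcal B}\Big|\int_B\Lambda e\Big|\lesssim n^{-1/2},\qquad \Lambda(x)=f_X(x)\int_0^1f(Q(x)+ye(x)|x)\,dy.\tag{A.2}$$
By Conditions 2–4, $e$ and $\Lambda$ are bounded and $C$-Lipschitz, and $\Lambda\ge c$. By convexity, $D$ contains a cube of side $c\|e\|_\infty$ on which $e$ has constant sign and $|e|\ge\|e\|_\infty/2$. Thus (A.2) yields $\|e\|_\infty\lesssim n^{-1/(2p+2)}$. The errors of $\tilde f_X$ and $\tilde f_X\tilde f_s$ on $D_1$ are then
$$\lesssim\ell+\|e\|_\infty+n^{-1/2}\ell^{-p-1}\lesssim n^{-\kappa_0},$$
which proves the second assertion.

For the first, write $\gamma=\tilde\gamma\cos\alpha+\zeta\sin\alpha$, with $\alpha\in[0,\pi/2]$ and $\zeta$ a unit vector orthogonal to $\tilde\gamma$. By Condition 4 and convexity, $D$ contains a ball of radius bounded below on which $g'(x^\top\gamma)$ has constant sign and modulus at least $1/(2M)$. Inscribe a cube having $\tilde\gamma$ and $\zeta$ among its edge directions. Let $B_1,B_2$ be its outer thirds in direction $\zeta$, and let $\mathcal I$ be the range of $x^\top\tilde\gamma$ on the cube.

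For $u\in\mathcal I$, let $W_i(u)$ and $E_i(u)$ be the integrals of $\Lambda$ and $\Lambda e$ over $B_i\cap\{x^\top\tilde\gamma=u\}$. The function $1/W_i$ is bounded and $C$-Lipschitz. By (A.2), the integral of $E_i$ over every subinterval is $\lesssim n^{-1/2}$. Integration by parts gives $\int_{\mathcal I}E_i/W_i\lesssim n^{-1/2}$.

Now $\tilde Q$ takes the same constant value on the two sections. Therefore $E_1/W_1-E_2/W_2$ is the difference between weighted averages of $Q$ over them. This difference has constant sign and modulus at least $c\sin\alpha$. Integrating over $\mathcal I$ gives $\sin\alpha\lesssim n^{-1/2}$. ∎

### A.2. Proof of Theorem 2.1

Condition on subsample 0 and assume the event of Lemma A.1. The estimated indices, the weights and $h$ are now nonrandom. For random $A$, the notation $A\lesssim B$ means that for every $r>0$ there is $C$ such that $P\{|A|>C(\log n)^CB\}\le Cn^{-r}$. Such bounds are preserved under maxima over polynomially many terms. They are also preserved through our updates, whose number is fixed.

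Extend each $g_s$ linearly outside its domain. Lemma A.1 and (A.1) give
$$\sup_D|g_s(U_s)-Q_s|\lesssim n^{-1/2},\qquad \sin\angle(\tilde\gamma_r,\tilde\gamma_s)\ge c\theta|r-s|/q.\tag{A.3}$$
The set $D_k$ contains the $c/\log n$ neighborhood of $D_{k+1}$. Thus, for $u$ within $Ch_n$ of $\mathcal I_{s,k+1}$, the section $D_k\cap\{U_s=u\}$ has measure at least $c(\log n)^{1-p}$. These are the only sections used in (2.3). On them,
$$w_{s,k}\lesssim1,\qquad A_{s,k}(u)-1\lesssim n^{-\kappa_0},\quad\text{where }A_{s,k}(u)=\int_{\{U_s=u\}}w_{s,k}f_sf_X.\tag{A.4}$$

**The induction hypothesis.** Let $e_s=\hat g_s^{k-1}-g_s$ on $\mathcal I_{s,k}$. We say that these errors have *type* $(\sigma,\rho)$ if
$$\|e_s\|_\infty\lesssim\eta:=\sigma b^{-1/2}+\rho,\qquad \int\phi e_s\lesssim\sigma\|\phi\|_2+\rho\|\phi\|_1\tag{A.5}$$
for each $s$ and each bounded nonrandom $\phi$ supported in $\mathcal I_{s,k}$. The constants must not depend on $s$ or $\phi$, but the exceptional event may.

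**One update.** Assume (A.5), and let $P$ denote expectation over a new observation with the earlier subsamples held fixed. For $x\in D_k$, Condition 3 and (A.3) give
$$E(\hat R_s\mid X=x)+f_s(x)e_s(U_s(x))\lesssim\eta^2+n^{-1/2},\qquad E\{(\hat R_s-R_s)^2\mid X=x\}\lesssim\eta+n^{-1/2},\tag{A.6}$$
uniformly in $x$. Substituting in (2.3), we obtain, uniformly over $u\in\mathcal I_{s,k+1}$,
$$\hat g_s^k(u)-(K_a*g_s)(u)-Z(u)-T_1(u)-T_2(u)\lesssim\eta^2+n^{-1/2}.\tag{A.7}$$
Here
$$Z(u)=(\mathbb P_k-P)[K_a(U_s-u)w_{s,k}\hat\xi_s],\qquad T_1=K_a*\{(1-A_{s,k})e_s\}.$$
The term $T_2$ vanishes in Step 1. Otherwise it is a sum of at most two terms, with coefficients in $[0,1]$, of the form
$$\int\phi_u(y)e_{s'}(y)\,dy,\qquad \phi_u(y)=\int_{\{U_{s'}=y\}}K_a(U_s-u)w_{s,k}f_{s'}f_X.$$
Let $d=1$ in Step 1, $d=m_j/q$ in Step 2, and $d=1/q$ in Step 3. We bound the three terms in turn.

First, $E\{(R_s-R_{s'})^2\mid X\}\le|\tau_s-\tau_{s'}|$. Together with (2.2) and (A.6), this gives $E(\hat\xi_s^2\mid X)\lesssim d+\eta$ on $D_k$. The variable $U_s(X)$ has bounded density, and
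$$\|K_a*\phi\|_2\le C\|\phi\|_2,\qquad \|K_a*\phi\|_\infty\le C\|\phi\|_1/a,\qquad (na)^{-1}\le Cn^{-1/2}.$$
Bernstein's inequality, applied conditionally on the earlier subsamples, therefore gives, for $\phi$ supported in $\mathcal I_{s,k+1}$,
$$Z(u)\lesssim\sqrt{\frac{d+\eta}{na}}+n^{-1/2},\qquad \int\phi Z\lesssim\sqrt{\frac{d+\eta}{n}}\,\|\phi\|_2+n^{-1/2}\|\phi\|_1.\tag{A.8}$$

Second, use (A.4) and apply (A.5) to the nonrandom function $(K_a*\phi)(1-A_{s,k})$. This gives
$$\|T_1\|_\infty\lesssim n^{-\kappa_0}\eta,\qquad \int\phi T_1\lesssim n^{-\kappa_0}(\sigma\|\phi\|_2+\rho\|\phi\|_1).\tag{A.9}$$

Third, $\phi_u$ is nonrandom and supported in $\mathcal I_{s',k}$, with $\|\phi_u\|_1\lesssim1$. Within the hyperplane $\{U_{s'}=y\}$, the gradient of $U_s$ has length $\sin\angle(\tilde\gamma_s,\tilde\gamma_{s'})\ge c\theta d$. Integrating along this gradient gives $\|\phi_u\|_\infty\lesssim(\theta d)^{-1}$. Hence $\|\phi_u\|_2\lesssim(\theta d)^{-1/2}$, and (A.5) yields
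$$T_2(u)\lesssim\sigma(\theta d)^{-1/2}+\rho.\tag{A.10}$$

Since $K$ is Lipschitz, $Z$ and $T_2$ have Lipschitz constants at most polynomial in $n$. A grid argument therefore extends their pointwise bounds to the supremum over $u$. Also $\|K_a*g_s-g_s\|_\infty\le Ca^2$. It follows that an update with $a=b$ produces errors of type $(\sigma^+,\rho^+)$, where
$$\begin{aligned}\sigma^+&=\sqrt{(d+\eta)/n}+n^{-\kappa_0}\sigma,\\ \rho^+&=b^2+n^{-1/2}+\eta^2+n^{-\kappa_0}\rho+\big[\sigma(\theta d)^{-1/2}+\rho\big].\end{aligned}\tag{A.11}$$
The bracketed term is absent in Step 1.

**Step 1.** The initial errors have type $(n^{-1/2},n^{-\kappa_0})$. If $\sigma=n^{-1/2}$ and $\rho\lesssim n^{-\kappa_0}$, then $\eta^2\lesssim n^{-1/2}+n^{-\kappa_0}\rho$. By (A.11), the type after $k$ updates is
$$(n^{-1/2},\ b^2+n^{-1/2}+n^{-(k+1)\kappa_0}).$$
For $k\ge p+1$, this is type $(n^{-1/2},b^2+n^{-1/2})$.

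**Step 2.** Put $m_0=q$ and
$$\sigma_j=\sqrt{m_j/(nq)},\qquad \rho_*=b^2+n^{\kappa/2}(n\theta)^{-1/2}.$$
By (A.1), $n^{-1/2}\le\rho_*\le2n^{-\kappa/2}r_n$. We claim that the type after $j$ updates of Step 2 is $(\sigma_j,\rho_*)$. This holds for $j=0$. If it holds for $j-1$, then
$$\eta\le(nb)^{-1/2}+\rho_*\le Cn^{-1/4},$$
so $\eta\le Cd$ and $\eta^2\le Cn^{-1/2}$. Since $m_{j-1}/m_j\le2n^\kappa$, we also have
$$n^{-\kappa_0}\sigma_{j-1}\le C\sigma_j,\qquad \sigma_{j-1}(\theta m_j/q)^{-1/2}\le Cn^{\kappa/2}(n\theta)^{-1/2}.$$
The claim follows from (A.11). The last $m_j$ equals one, so Step 3 starts from type $((nq)^{-1/2},\rho_*)$. For $q=1$, this follows directly from Step 1.

**Step 3.** Now $n^{-1/2}\le\eta\le Cn^{\kappa/2}r_n$, $\eta^2\le Cn^{-1/2}$, and $q\eta\le Cn^{-\epsilon/2}$. By (A.7), (A.9) and (A.10),
$$\max_s\sup_u|\hat g_s^{N+1}(u)-(K_h*g_s)(u)-Z(u)|\lesssim n^{-\kappa/2}r_n.\tag{A.12}$$
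Take $s=t$ and $u=0$. By (A.6), replacing $\hat\xi_t$ by $\xi_t$ in $Z(0)$ changes it by a centered variable with conditional variance $\lesssim\eta/(nh)\lesssim q\eta r_n^2$. The change is therefore $o_p(r_n)$.

After this replacement, $Z(0)$ is an average of $n\{1-o(1)\}$ independent centered variables. By (2.2) and Lemma A.1, its variance is
$$\{1+o(1)\}\frac{v_t}{n}\int\frac{K_h(u)^2}{\tilde J_{t,N+1}(u)}\,du=\{1+o(1)\}\frac{\nu_0V_t}{nh}.$$
To justify the last equality, let $|u|\le Ch$. A rigid motion that moves points of $D$ by $o(1)$ takes $\{U_t=u\}$ to $\{x^\top\gamma_t=0\}$. It takes $D_{N+1}$ to a set between $(1-o(1))D$ and $(1+o(1))D$. Since $f_t^2f_X$ is $C$-Lipschitz and bounded below,
$$\sup_{|u|\le Ch}|\tilde J_{t,N+1}(u)/J_t-1|\to0.\tag{A.13}$$
Each term of the average, divided by the standard deviation, is $\lesssim(nhr_n)^{-1}\lesssim qr_n\le n^{-\epsilon}$. Lindeberg's theorem gives the normal limit along every sequence of laws and levels, and hence uniformly.

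Finally, (A.3), (A.8) and (A.12) give $\max_s\sup_{D_{N+2}}|\hat Q_s-Q_s|\lesssim r_n\le n^{-\epsilon}/q$. Since $Q_{s+1}-Q_s\ge c_0/(Mq)$, the fitted curves are strictly ordered with probability tending to one. ∎

### A.3. Proof of Theorem 3.1

**(a)** Put $\mu=\int\psi$, and let $g'$ be 1-Lipschitz. The function $1+g-g(0)$ can be altered outside an interval containing the support of $\psi$ so that it has compact support and still has a 1-Lipschitz derivative. The first-order condition for the convex problem (3.1) then gives
$$\int\psi\{1+g-g(0)-\psi\}\ge0.$$
Taking $g=0$ shows that $\mu\ge\omega^2>0$. Applying the inequality to $\pm g$ and rescaling gives
$$\Big|\int K(u)g_t(hu)\,du-g_t(0)\Big|\le Lh^2(1-\omega^2/\mu).$$
Work on the event of Lemma A.1. By (A.13), $h$ is of exact order $h_n$ and $Lh^2=\{1+o(1)\}\chi_n(P)$. Since $\nu_0=\omega^2/\mu^2$,
$$z\sqrt{\nu_0V_t/(nh)}=\{1+o(1)\}Lh^2\omega^2/\mu.$$
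Thus $\chi_n(P)$ exceeds the absolute bias by at least $z-o(1)$ standard deviations. Theorem 2.1 proves (a).

**(b)** Quantities without superscripts refer to $P_n$. Fix $z'>z$ and put $h^5=z'^2V_t/(\omega^2L^2n)$. Then $h$ is of exact order $h_n$, and $qh\to0$.

*Two links.* Let $l$ be the tangent line to $g_t$ at zero. For small $\beta>0$, choose a smooth compactly supported $\Xi:\mathbb R\to[0,1]$ that equals one on an interval containing the support of $\psi$ and satisfies $|u\Xi'(u)|,|u^2\Xi''(u)|\le\beta$. A slowly varying cutoff in $\log|u|$ has these properties. Set
$$g^\pm(u)=l(u)+\{1-\Xi(u/h)\}\{g_t(u)-l(u)\}\pm Lh^2\psi(u/h).$$
Almost everywhere, $|(g^\pm)''|\le L$ when $u/h$ lies in that interval, and $|(g^\pm)''|\le L_0(1+3\beta)\le L$ otherwise. The differences $\Psi^\pm=g^\pm-g_t$ satisfy
$$|\Psi^\pm|\le Ch^2,\qquad |(\Psi^\pm)'|\le Ch,\qquad \Psi^\pm(0)=\pm Lh^2.$$

*Two laws.* Let $S$ be smooth on $[0,1]$, equal to zero near 0 and to one near 1. Define
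$$H(\tau)=\begin{cases}S\{(\tau-\tau_{t-1})/\Delta_t\},&\tau_{t-1}\le\tau\le\tau_t,\\ S\{(\tau_{t+1}-\tau)/\Delta_{t+1}\},&\tau_t\le\tau\le\tau_{t+1},\\0,&\text{otherwise.}\end{cases}$$
Then $|H'|\le Cq$, $|H''|\le Cq^2$, and $\int H'^2=v_t^{-1}\int S'^2$. Put
$$a^\pm(x)=\int_0^{\Psi^\pm(x^\top\gamma_t)}f(Q_t(x)+y|x)\,dy,\qquad F^\pm(y|x)=F(y|x)-a^\pm(x)H(F(y|x)).$$
The functions $a^\pm$ are bounded by $Ch^2$ and are $Ch$-Lipschitz. Thus $F^\pm$ are distribution functions, with densities $f^\pm=f\{1-a^\pm H'(F)\}$. Let $P^\pm$ be the corresponding laws with covariate density $f_X$.

For $s\ne t$, $H(\tau_s)=0$, so $Q_s$ is unchanged. Since $a^\pm=o(1/q)$,
$$F^\pm(g^\pm(x^\top\gamma_t)|x)=\tau_t+a^\pm(x)-a^\pm(x)H(\tau_t+a^\pm(x))=\tau_t.$$
Hence (1.1) holds with $t$th link $g^\pm$. The supremum norms and Lipschitz constants of $F^\pm-F$ and $f^\pm-f$ are $O(qh+q^2h^2)=o(1)$. As $M_0<M$, we conclude that $P^\pm\in\mathcal U_n$. Also $J_t(P^\pm)/J_t\to1$, so $\chi_n(P^\pm)\le Lh^2$ for large $n$.

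*Testing.* Write $dP^+/dP^-=1+\zeta$, where
$$\zeta=-\frac{(a^+-a^-)H'(F)}{1-a^-H'(F)}.$$
Then $E^-\zeta=0$ and $\|\zeta\|_\infty\to0$. Under $P_n$, the variable $F(Y|X)$ is uniform and independent of $X$. Moreover,
$$a^+(x)-a^-(x)=2Lh^2\psi(x^\top\gamma_t/h)\{f_t(x)+o(1)\}.$$
Using the continuity of section integrals as in (A.13), we get
$$nE^-\zeta^2=\{1+o(1)\}\,4nL^2h^5\omega^2\frac{J_t}{v_t}\int S'^2\ \longrightarrow\ \Sigma^2:=4z'^2\int S'^2.$$
Expanding $\log(1+\zeta)$ shows that the log likelihood ratio of the samples converges under $P^-$ to $\mathcal N(-\Sigma^2/2,\Sigma^2)$. By the Neyman–Pearson lemma, the smallest sum of testing errors tends to $2\Phi(-\Sigma/2)$.

For any estimator $\check Q$, the test that selects $P^+$ when $\check Q>g_t(0)$ has error sum at most $\mathcal R_n(\check Q,P^+)+\mathcal R_n(\check Q,P^-)$. The limit inferior in (b) is therefore at least $\Phi(-\Sigma/2)$. Letting $z'\downarrow z$ and $\int S'^2\downarrow1$ completes the proof. ∎

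### A.4. Proof of Theorem 3.2

**Lower bound.** Let $X$ be uniform on $D$, and let $\varepsilon$ be an independent standard normal variable. Put
$$\alpha(e)=\tfrac\pi2\theta\Phi(e),\qquad \Gamma(e)=(\cos\alpha(e),\sin\alpha(e),0,\dots,0)^\top,\qquad w=\max(\theta,n^{-1/5}).$$
Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. For $0\le A\le A_1=c_2(nw)^{-1/2}$, let $P_A$ be the law of $(X,G_A(X,\varepsilon))$, where
$$G_A(x,e)=e+c_1x^\top\Gamma(e)+A\varphi(x^\top\Gamma(e)/w).$$

Note that $A_1\le c_2w^2$. Choose $c_1>0$ small and then $c_2>0$ much smaller. Then $1/2\le\partial_eG_A\le3/2$, and the first and second derivatives of $G_A$ in $(x,e)$ are uniformly bounded. Model (1.1) holds with
$$\gamma_s=\Gamma(\Phi^{-1}(\tau_s)),\qquad g_s(u)=\Phi^{-1}(\tau_s)+c_1u+A\varphi(u/w),$$
where $g_s'\ge c_1/2$ and $|g_s''|\le L/2$. At $y=G_A(x,e)$, we have $F(y|x)=\Phi(e)$ and $f(y|x)=\Phi'(e)/\partial_eG_A$. Condition 5 follows from $\sin(\pi u/2)\ge u$ on $[0,1]$. Hence $P_A\in\mathcal P(M/2,L/2,\theta)$ for sufficiently large $M$.

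Write $k(x,e)=\varphi(x^\top\Gamma(e)/w)$. The score for $A$ is
$$\Big(e+\frac{\partial_e^2G_A}{\partial_eG_A}\Big)\frac{k}{\partial_eG_A}-\frac{\partial_ek}{\partial_eG_A}.$$
Since $|\partial_ek|\le C\theta/w\le C$, its modulus is at most $C(1+|e|)I\{|x^\top\Gamma(e)|\le w\}$. The Fisher information is therefore at most $Cw$. Integrating along the path, the squared Hellinger distance between $P_0$ and $P_{A_1}$ is at most $CA_1^2w=Cc_2^2/n$.

For small $c_2$, the two sample laws thus have total variation distance at most $1/3$. Their values of $Q_t(0)$ differ by
$$A_1=c_2\min\{n^{-2/5},(n\theta)^{-1/2}\}.$$
Every estimator therefore errs by at least $A_1/2$ with probability at least $1/3$ under one of them.

Suppose now that no constant $c$ has the property in the theorem. Then along some sequence of sample sizes, grids and speeds, there are estimators and $c_n\to0$ with
$$\sup_PP\{|\check Q-Q_t(0)|\ge c_n\varrho_n\}<1/4.$$
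The preceding bound forces $A_1=o(\varrho_n)$, so $\varrho_n/r_n\to1$. Since $A_1\ge c_2n^{-1/2}$, it also forces $n^{-1/2}=o(r_n)$, that is, $q=o(n^{1/4})$. Apply Theorem 3.1(b) along this sequence, with center $P_0$ and $\Phi(-z)=1/3$. Since $\chi_n$ is of exact order $r_n$, this is a contradiction.

**Upper bound.** We may assume $\epsilon<1/5$. Put $q_*=(\theta n^{1/5-\epsilon})^{5/4}$. A grid with $q'$ levels satisfies (2.4) exactly when $q'\le q_*$, and
$$(nq_*)^{-2/5}=n^{\epsilon/2}(n\theta)^{-1/2}.$$

If $q\le q_*$, Theorem 2.1 gives error $O_p(r_n)$. This also proves the last assertion of the theorem.

If $2\le q_*<q$, retain only the levels with $s\equiv t$ modulo $\lceil q/\lfloor q_*\rfloor\rceil$. Their number lies between $cq_*$ and $q_*$. They satisfy Condition 5, and Condition 1 with a smaller fixed constant. Theorem 2.1 gives error $O_p\{(nq_*)^{-2/5}\}$.

If $q_*<2$, retain level $t$ alone. Condition 5 is then vacuous, so Theorem 2.1 applies with speed one and gives error $O_p(n^{-2/5})$.

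In the last two cases the error is $O_p[\min\{n^{-2/5},(nq_*)^{-2/5}\}]=O_p(n^{\epsilon/2}\varrho_n)$. ∎
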